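# Baladová's Minimum of Average Conditional Entropy by a Comparison of Two Chords

Claude

*Autonomous unpublished manuscript*

*For finite spaces of at least two elements and minimum probability of error f ≤ ½, the least average conditional entropy 2f log 2 is obtained from one comparison of two chords of the function ξ log ξ.*

A receiver who must often guess the message wrongly cannot be left with little entropy. Baladová [1] made this precise: if the minimum probability of error is f ≤ ½, the smallest possible average conditional entropy is 2f log 2. Her proof starts from the distribution of least entropy with a prescribed largest probability, solves a minimization problem in two variables, and applies the solution to pairs of received signals. We show that the theorem follows by averaging a single inequality between two slopes. The argument needs no auxiliary minimization, no induction, no reduction to two messages and no separate treatment of large and small posterior probabilities. The result is known, and only the proof is our contribution.\*

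> \* The same inequality was obtained by Chu and Chueh [2] and by Hellman and Raviv [3]. The exact minimum without the restriction f ≤ ½ is due to Kovalevskij [4] and to Tebbe and Dwyer [5]; see also Feder and Merhav [6]. It can be derived by majorization [7], or by splitting each posterior distribution into uniform ones [8], a device going back to Shannon [9]. None of these results is used here. The closest elementary arguments are compared with ours in Remark 2.

We keep close to the notation of [1]. Logarithms are taken to a fixed base greater than 1, and

$$L(\xi)=\xi\log\xi\quad(\xi>0),\qquad L(0)=0 .$$

(1) X and Y are finite sets with n > 1 and m > 1 elements. By μ we denote a probability distribution on X, and by ν(·|x), for x ∈ X, a probability distribution on Y.

(2) The pair (μ, ν) determines

$$v(x,y)=\mu(x)\,\nu(y|x),\qquad v(y)=\sum_{x}v(x,y),\qquad v(x|y)=\frac{v(x,y)}{v(y)} .$$

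Elements y with v(y) = 0 are disregarded throughout.

(3) The conditional entropy and its average are

$$H(y)=-\sum_{x}L\big(v(x|y)\big),\qquad H_{\mu\nu}=\sum_{y}v(y)\,H(y).$$

(4) For each y we choose an element $x_y$ at which v(x|y) is largest. The conditional probability of error and the minimum probability of error are

$$f(y)=1-v(x_y|y),\qquad f_{\mu\nu}=\sum_{y}v(y)\,f(y).$$

(5) For 0 < a < b, the slope of the chord of L over the interval [a, b] is

$$S(a,b)=\frac{L(b)-L(a)}{b-a}.$$

When $f_{\mu\nu}=f$, Fano's inequality bounds $H_{\mu\nu}$ from above by $-L(f)-L(1-f)+f\log(n-1)$. For the bound from below we need only the convexity of L, in the following familiar form.

**Lemma.** *Let 0 < a < b and 0 < c < d. If a ≤ c and b ≤ d, then S(a, b) ≤ S(c, d), with equality only for a = c, b = d.*

Indeed, $S(a,b)=\int_0^1L'\big((1-t)a+tb\big)\,dt$, and $L'(\xi)=\log(e\xi)$ is strictly increasing.

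**Theorem.** *Every pair (μ, ν) as in (1) satisfies*

$$H_{\mu\nu}\ \ge\ f_{\mu\nu}\,L(2).$$

*In particular, for 0 ≤ f ≤ ½, the infimum of $H_{\mu\nu}$ over the pairs with $f_{\mu\nu}=f$ is at least f L(2).*

**Proof.** Fix y and write $p_x=v(x|y)$, $M=v(x_y|y)$. It suffices to prove $H(y)\ge(1-M)L(2)$ and to average over y. For M = 1 both sides vanish, so let M < 1.

If $x\ne x_y$ and $p_x>0$, then $p_x\le M$ and $2p_x\le p_x+M\le1$. Hence, by the lemma,

$$\log p_x+L(2)\;=\;S(p_x,\,2p_x)\;\le\;S(M,\,1)\;=\;\frac{-L(M)}{1-M}. \tag{$*$}$$

Multiply by $p_x$ and sum over these x. The weights $p_x$ add up to 1 − M, so

$$\sum_{x\ne x_y}L(p_x)+(1-M)\,L(2)\;\le\;-L(M).$$

This is the inequality $H(y)\ge(1-M)L(2)$, q.e.d.

**Corollary.** *For 0 ≤ f ≤ ½, the minimum of $H_{\mu\nu}$ over the pairs (μ, ν) as in (1) with $f_{\mu\nu}=f$ is attained, and its value is f L(2) = 2f log 2.*

**Proof.** By the theorem, one example is enough, and we take that of [1]. Choose distinct $x_1,x_2\in X$ and distinct $y_1,y_2\in Y$. Set

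$$\mu(x_1)=1-f,\qquad\mu(x_2)=f,$$

$$\nu(y_1|x_1)=\frac{f}{1-f},\qquad\nu(y_2|x_1)=\frac{1-2f}{1-f},\qquad\nu(y_1|x)=1\quad(x\ne x_1),$$

and let all other values be zero. Then

$$v(x_1,y_1)=v(x_2,y_1)=f,\qquad v(x_1,y_2)=1-2f .$$

Thus $y_1$ occurs with probability 2f and leaves two equally likely messages, while $y_2$ determines the message. Consequently $f_{\mu\nu}=2f\cdot\frac12=f$ and $H_{\mu\nu}=2f\log2$, q.e.d.

**Remark 1.** The proof also identifies all cases of equality. By the lemma, (∗) is an equality exactly when $p_x=M=\frac12$. Hence $H_{\mu\nu}=f_{\mu\nu}L(2)$ if and only if every posterior distribution v(·|y) is concentrated on one point or uniform on two points. This forces $f_{\mu\nu}\le\frac12$. For $f_{\mu\nu}>\frac12$ the inequality of the theorem is therefore strict.

**Remark 2.** The two shortest earlier arguments known to us both rest on the case of two messages,

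$$h(M):=-L(M)-L(1-M)\ \ge\ (1-M)\,L(2)\qquad(\tfrac12\le M\le1),$$

which holds because the concave function h lies above its chord. The idea of using a chord is thus an old one, and for n = 2 the inequality (∗) is equivalent to this one.

The first argument passes from two messages to n by induction. It merges two messages, applies the grouping rule for entropy, and keeps track of the largest probability. We associate this route with [3].

The second combines four estimates on two ranges:

$$H(y)\ge h(M)\ge(1-M)L(2)\quad(M\ge\tfrac12),$$

$$H(y)\ge-\log M\ge(1-M)L(2)\quad(M\le\tfrac12).$$

Neither chain holds for all M. For n > 2 both are needed even when f ≤ ½, since f restricts only the average of M.

We report these two arguments from memory and have not been able to check them against the full texts of [2] and [3]. The proof above replaces the binary case together with the induction, or all four estimates, by the single estimate (∗), which holds for every n and every M < 1.

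## Výtah

**Minimum střední podmíněné entropie porovnáním dvou tětiv**

Pro konečné abecedy se dokazuje, že střední podmíněná entropie je alespoň 2f log 2, kde f je nejmenší pravděpodobnost chyby. Důkaz spočívá v jediném porovnání směrnic dvou tětiv grafu funkce ξ log ξ. Mají-li obě abecedy alespoň dva prvky a je-li 0 ≤ f ≤ ½, lze této meze dosáhnout.
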